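# Backward Stable Zolotarev Iterations for the Matrix Square Root under a Resolvent Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gawlik's Zolotarev iterations compute the square root of an ill-conditioned matrix $A$ in very few steps. We ask whether they can also deliver a residual of the order of the unit roundoff $u$. In their published form, a single rounding of one iterate can leave a relative residual of order $u\kappa(A)^{1/2}$, even for a $2\times2$ positive definite matrix. We give a mathematically equivalent form, for every order, that carries two approximations of $A^{1/2}$ and updates them with parallel sums.

Suppose that $\|t(A+tI)^{-1}\|_2\le K$ for all $t>0$, as holds with $K=1$ whenever $A+A^*\succeq0$. We work in the standard floating point model and use precomputed coefficients, a small diagonal shift, and randomized QR factorizations. We prove that $O(\log K+\log\log(1/u))$ steps produce, with probability at least $1-\delta$, the exact principal square root of a matrix within relative distance $cu$ of $A$, provided $cu$ is small. The factor $c$ is polynomial in the dimension, $K$, $1/\delta$, the order, and the number of steps, and it does not depend on $\kappa(A)$. With column pivoting in place of randomization, the bound holds deterministically, with $c$ depending also on the conditioning of the unit triangular factors.

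## 1. Introduction

Let $A$ be an $n\times n$ matrix with no eigenvalue in $(-\infty,0]$. Gawlik [12] showed that its principal square root can be computed by the iteration

$$
Y_{k+1}=Y_k\,r_k(Z_kY_k)^{-1},\qquad Z_{k+1}=r_k(Z_kY_k)^{-1}Z_k,\qquad Y_0=A,\quad Z_0=I. \tag{1}
$$

Here $r_k$ is a rescaled Zolotarev approximant of $\sqrt z$ of type $(m,\ell)$, with $\ell\in\{m-1,m\}$. The construction builds on work of Beckermann [2] and of Nakatsukasa and Freund [19]. One has $Y_k\to A^{1/2}$ and $Z_k\to A^{-1/2}$, and two or three steps often suffice even when the eigenvalues span many orders of magnitude.

The iteration (1) is stable in the customary sense that small perturbations of its limit are not amplified without bound [12], [14, Section 6.4]. This says little about a run that ends after two steps. It also says nothing about the residual $\hat Y^2-A$ of the computed root $\hat Y$, which is its backward error. The Schur method [5] has a small residual. Can a Zolotarev iteration have one too?

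The answer depends on which matrices are stored. Put $X_k=Z_k^{-1}$, so that $X_kY_k=A$. If $A$ is positive definite, then $X_k$ and $Y_k$ are both nondecreasing functions of $A$, and therefore

$$
\|X_k\|_2\,\|Y_k\|_2=\|A\|_2 .
$$

Rounding $X_k$ and $Y_k$ thus disturbs the relation $X_kY_k=A$ only at the level of roundoff. Rounding $Z_k$ can disturb it far more (Proposition 2.1). This suggests iterating on $(X_k,Y_k)$, which can be done by using both the zeros and the poles of Zolotarev's function as shifts.

Two obstacles remain. First, the iteration owes its speed to combining matrices whose norms differ by a power of $\kappa(A)$, and the obvious way of combining them loses such a power in the residual (Section 5). We avoid the loss with a particular Schur complement. Second, the computed iterates do not commute, and a first-order analysis would hide powers of $\kappa(A)$ in its remainder. We find norms in which any number of exact steps is a Lipschitz map on noncommuting pairs, with a constant independent of $\kappa(A)$ and of the coefficients. The resulting bounds neglect no higher-order terms. They also apply, in the new form, to the Newton and principal Padé iterations with any positive scaling.

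The closest earlier results concern the polar decomposition. Kiełbasiński and Ziętak [16], Byers and Xu [6], and Nakatsukasa and Higham [20] established backward stability of scaled iterations of orders two and three, under conditions on the inversions or factorizations used. Combined with a Cholesky factorization, these iterations give square roots of Hermitian positive definite matrices [14, Section 6.8]. That route is not available for non-Hermitian matrices. Recent work on accurate square roots includes iterative refinement of a low-precision Schur method [11] and componentwise accurate algorithms for M-matrices [4]. We are not aware of a published residual bound, independent of $\kappa(A)$, for a square root iteration that takes a doubly logarithmic number of steps on all matrices with $A+A^*\succeq0$.

Several of our tools are borrowed. Parallel sums are due to Anderson and Duffin [1], and their positive combinations are the operator means of Kubo and Ando [17]. In the lowest order, our recurrence is the scaled arithmetic-harmonic mean iteration; see [15]. Our use of a triangular factor that is well conditioned after diagonal scaling follows [9], and the randomization is in the spirit of [8]. The proof of Proposition 2.4 adapts an argument of LeVeque and Trefethen [18].

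Section 2 states the results and Section 3 proves them. Section 4 discusses implementation, and Section 5 gives examples.

## 2. Statement of Results

Throughout, $\|\cdot\|$ is the 2-norm, $\kappa(\cdot)$ is the corresponding condition number, and $p=m+\ell+1\ge2$. The Zolotarev iteration with parameter $\alpha\in(0,1)$ uses

$$
r_k=\hat r_{m,\ell}(\cdot,\alpha_k),\qquad \alpha_{k+1}=\alpha_k/r_k(\alpha_k^2),\qquad \alpha_0=\alpha. \tag{2}
$$

Here $\hat r_{m,\ell}(\cdot,\alpha)$ is the best relative approximant of $\sqrt z$ of type $(m,\ell)$ on $[\alpha^2,1]$, rescaled so that its ratio to $\sqrt z$ has minimum $1$ there. Each $r_k$ has the form

$$
r(z)=\gamma\,\frac{\prod_{j\ \mathrm{odd}}(z+c_j)}{\prod_{j\ \mathrm{even}}(z+c_j)},\qquad \gamma>0,\quad 0<c_1<\dots<c_{p-1}. \tag{3}
$$

So do the principal Padé approximants, and the form is preserved by the scaling $r(z)\mapsto sr(z/s^2)$, $s>0$. For any sequence $r_k$ of the form (3), define

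$$
f_{k+1}(z)=f_k(z)\,r_k\big(z/f_k(z)^2\big),\qquad f_0=1. \tag{4}
$$

The exact iterates are $X_k=f_k(A)$, $Y_k=AX_k^{-1}$, and $Z_k=X_k^{-1}$.

**The effect of storing $Z_k$.** The first result shows that the limiting accuracy predicted for iterations like (1) in [14, Section 6.4] is really attained, and that it appears in the residual.

**Proposition 2.1.** *Consider binary arithmetic with rounding to nearest. Let $\alpha$ be a power of two with $\sqrt{2u}\le\alpha\le1/64$, and let $k$ be an index with $\alpha_k\ge3/4$. There is a $2\times2$ positive definite floating point matrix $A$, with spectrum in $[\alpha^2,1]$, that has the following property. If (1)–(2) is carried out exactly, except that the entries of $Z_k$ are rounded once, then the $Y$ iterates converge to a matrix $\hat Y$ with*

$$
\|\hat Y^2-A\|\ge\tfrac1{24}\,u\,\kappa(A)^{1/2}\|A\|.
$$

**The parallel-sum form.** Given $r$ as in (3), put $\tau_j=\sqrt{c_j}$, $w_0=r(0)$, and $w_p=\gamma^{(-1)^p}$. For $0<j<p$, let $w_j\tau_j$ be the residue at $-c_j$ of $1/r(z)$ if $j$ is odd, and of $r(z)/z$ if $j$ is even. Since the zeros and poles interlace, every $w_j$ is positive. Partial fractions give

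$$
r(z)=\sum_{j\ \mathrm{even}}w_j\phi_j(z),\qquad \frac z{r(z)}=\sum_{j\ \mathrm{odd}}w_j\phi_j(z),
$$

where $0\le j\le p$, $\phi_0=1$, $\phi_p=z$, and $\phi_j=\tau_jz/(z+\tau_j^2)$ otherwise.

The *parallel sum* of two matrices is

$$
P:Q=P(P+Q)^{-1}Q=P-P(P+Q)^{-1}P=Q-Q(P+Q)^{-1}Q. \tag{5}
$$

These identities do not require commutativity, and $P:Q=(P^{-1}+Q^{-1})^{-1}$ when $P$ and $Q$ are invertible. With the coefficients of $r_k$, the recursion (4) becomes

$$
X_{k+1}=\sum_{j\ \mathrm{even}}w_jF_j,\qquad Y_{k+1}=\sum_{j\ \mathrm{odd}}w_jF_j,\qquad X_0=I,\quad Y_0=A, \tag{6}
$$

where $F_0=X_k$, $F_p=Y_k$, and $F_j=(\tau_jX_k):(\tau_j^{-1}Y_k)$ for $0<j<p$.

We evaluate each of these parallel sums as follows.

1. Form $P=\tau_jX_k$, $Q=\tau_j^{-1}Y_k$, and $S=P+Q$.
2. Set $R=P$ if $\tau_jf_k(1)\le1$, and $R=Q$ otherwise.
3. Compute a Householder QR factorization $S\Omega=VT$, with $V$ unitary and $T$ upper triangular.
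4. Compute $G=V^*R$ by applying the reflectors, and solve $HT=R\Omega$ for $H$ by substitution.
5. Return $F_j=R-HG$.

The invertible matrix $\Omega$ is either the permutation chosen by column pivoting or a random matrix. Write $T=DU$, with $D$ diagonal and $U$ unit upper triangular. If $T$ is singular, which we shall rule out, put $U=I$. For $\chi\ge1$, we call a run *$\chi$-conditioned* if every computed factorization satisfies

$$
\kappa(\Omega)\,\kappa(U)\le\chi. \tag{7}
$$

No restriction is placed on $\kappa(D)$.

We use the standard model of floating point arithmetic without underflow or overflow [13]. The numbers $\tau_j$ and $w_j$ and the entries of $\Omega$ are assumed to be stored with relative error at most $u$. Computed quantities carry a hat.

**Rounding errors in the iterates.** As in [12], we allow for nonnormality through spectral sets. A compact set containing the spectrum of $A$ is *$L$-spectral* for $A$ if $\|f(A)\|$ is at most $L$ times the maximum of $|f|$ on the set, for every $f$ analytic near it. For $0\le\theta<\pi$, let

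$$
\Sigma(\alpha,\theta)=\{z:\alpha^2\le|z|\le1,\ |\arg z|\le\theta\}.
$$

The bounds below are absolute, and $A$ should be thought of as scaled to have norm of order one.

**Theorem 2.2.** *There is an absolute constant $C\ge1$ with the following property. Let $A$ be a floating point matrix for which some $\Sigma(\alpha,\theta)$ is $L$-spectral. Let $k\ge1$, and let $r_0,\dots,r_{k-1}$ be any functions of the form (3). Put*

$$
\Lambda=L\sec(\theta/2),\qquad \eta=C\,k\,n^5\Lambda^6(\chi+p)\,u,
$$

*and assume that*

$$
32\,\Lambda\,\|A^{-1}\|\,\eta\le1. \tag{8}
$$

*Then a $\chi$-conditioned run of $k$ steps of (6) does not break down, and each of the matrices*

$$
X_k(\hat Y_k-Y_k),\quad(\hat Y_k-Y_k)X_k,\quad Y_k(\hat X_k-X_k),\quad(\hat X_k-X_k)Y_k
$$

*has norm at most $\eta$.*

The norm of $A^{-1}$ enters only through (8), which asks that $A$ be numerically nonsingular. For Zolotarev's coefficients we obtain backward stability.

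**Corollary 2.3.** *There is an absolute constant $C_0$ with the following property. In Theorem 2.2, let $\alpha\le1/2$, let the $r_i$ be given by (2), and suppose that*

$$
p^k\ge C_0\sec(\theta/2)\log(1/\alpha)\log(2L/u). \tag{9}
$$

*Then $\hat Y_k$ is the principal square root of a matrix $A+\Delta A$, and*

$$
\|\Delta A\|\le3\eta,\qquad \|\hat Y_k-A^{1/2}\|\le2\eta\,\|A^{-1/2}\|.
$$

**Bounds for $L$ and $\chi$.** Define

$$
\mathcal K(A)=\sup_{t>0}\|t(A+tI)^{-1}\|\ \ge1 .
$$

This number is unchanged by positive scaling of $A$. It is finite for every matrix with no eigenvalue in $(-\infty,0]$.

**Proposition 2.4.** *Let $A$ be invertible, with $\mathcal K(A)\le K$, $\|A\|\le1/2$, and $\alpha^2\le1/(2\|A^{-1}\|)$. Then $\Sigma(\alpha,\pi-1/(2K))$ is $27nK$-spectral for $A$.*

**Proposition 2.5.** *Let $0<\delta<1$ and $\chi=144\,n^5(kp/\delta)^2$. Suppose that $A$ satisfies the hypotheses of Theorem 2.2 with this $\chi$. If each $\Omega$ is drawn afresh with independent standard complex Gaussian entries, then the run is $\chi$-conditioned with probability at least $1-\delta$.*

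**Matrices of arbitrary condition number.** A diagonal shift removes the assumption (8), and with it any need to estimate the smallest eigenvalue.

**Theorem 2.6.** *There are absolute constants $C_1,C_2$ with the following property. Let $A$ be a floating point matrix, possibly singular, with $\|A\|\le1/4$ and $\mathcal K(A)\le K$. Let $k$ be the least positive integer with $p^k\ge C_1K\log^2(1/u)$, and assume that*

$$
\sigma:=C_2\,k\,n^{12}K^{15}(\chi+p)\,u\le1/8 .
$$

*Apply $k$ steps of (6), with the coefficients (2) for $\alpha=\sqrt u$, to the computed matrix $A+\sigma I$. If the run is $\chi$-conditioned, then*

$$
\hat Y_k=(A+\Delta A)^{1/2},\qquad\|\Delta A\|\le2\sigma .
$$

*For Gaussian $\Omega$ and $\chi=144\,n^5(kp/\delta)^2$, this conclusion holds with probability at least $1-\delta$. If $A+A^*\succeq0$, one may take $K=1$ and replace $n^{12}$ by $n^5$.*

Any nonzero matrix can be scaled exactly by a power of $4$ so that its Frobenius norm lies in $(1/16,1/4]$. The theorem is therefore a bound on the relative backward error.

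## 3. Proofs

### 3.1. Background

**Zolotarev's functions.** For the coefficients (2), the recursion and error estimates in [12, Sections 2–3] give

$$
\alpha_k\le\frac{\sqrt z}{f_k(z)}\le1\quad(\alpha^2\le z\le1),\qquad \frac{1-\alpha_k}{1+\alpha_k}\le4\rho^{-p^k}. \tag{10}
$$

Here $\rho$ depends only on $\alpha$, and $\log\rho\ge\pi^2/(2\log(4/\alpha))$ [3].

**Complete Bernstein functions.** Let $\mathcal B$ be the set of nonzero finite sums

$$
\phi(z)=a+bz+\sum_j w_j\frac{\tau_jz}{z+\tau_j^2},\qquad a,b,w_j\ge0,\quad\tau_j>0. \tag{11}
$$

These are the nonzero rational complete Bernstein functions. They are positive and nondecreasing on $(0,\infty)$. The class is closed under positive linear combinations and under $\phi\mapsto z/\phi$ [21, Chapters 6–7].

By (6), $f_{k+1}$ is a nonnegative combination of $f_k$, $z/f_k$, and functions $z/(\tau f_k+\tau^{-1}z/f_k)$. Hence $f_k\in\mathcal B$ for all $k$.

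For $z\notin(-\infty,0]$, the nonzero terms of (11) have arguments between $0$ and $\arg z$. Thus $\phi(z)\neq0$, and its argument lies in the same range.

**Rounding errors.** We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$, and $|\cdot|$ for entrywise moduli. We use three standard facts [13, Chapters 3, 8, and 19], valid when $n^3u$ is small.

- A computed product $HG$ has entrywise error $\lesssim nu\,|H||G|$.
- A solution of $HT=B$ computed by substitution satisfies $|HT-B|\lesssim nu\,|H||T|$.
- Suppose Householder QR is applied to $B_1$, giving $T$, and the reflectors are applied to $B_2$, giving $G$. Then there is an exactly unitary $V$ with $\|VT-B_1\|\lesssim n^3u\|B_1\|$ and $\|VG-B_2\|\lesssim n^3u\|B_2\|$.

We also use $\||B|\|\le\sqrt n\,\|B\|$.

### 3.2. Proofs

**Proof of Proposition 2.1.** Let $\lambda\in[1/4,1]$ be a multiple of $2u$, and put

$$
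A=\frac12\begin{pmatrix}\lambda+\alpha^2&\lambda-\alpha^2\\ \lambda-\alpha^2&\lambda+\alpha^2\end{pmatrix}.
$$

The entries are multiples of $u$ in $[0,1]$, so they are floating point numbers. On the eigenvectors $(1,1)^T$ and $(1,-1)^T$, the matrix $Z_k$ has eigenvalues $a=1/f_k(\lambda)$ and $b=1/f_k(\alpha^2)$. By (10), $a\in[3/4,2]$ and $b\in[3/(4\alpha),1/\alpha]$.

The entries $(a\pm b)/2$ of $Z_k$ have modulus at least $1/(4\alpha)$. After rounding they are therefore multiples of $h=u/(2\alpha)$, and $h\ge32u$. The rounded matrix has the same eigenvectors. Its eigenvalues $\hat a,\hat b$ differ from $a,b$ by at most $u/\alpha$, so they are positive and $\hat a\le3$. Moreover $\hat a\in h\mathbb Z$, since $\hat a$ is the sum of two entries.

Because $f_k$ and $z/f_k$ are nondecreasing, $|da/d\lambda|\le a/\lambda\le8$. As $\lambda$ runs through its allowed values, $a$ thus moves from at least $3/2$ to at most $1$ in steps of at most $16u$. We can choose $\lambda$ so that $\operatorname{dist}(a,h\mathbb Z)\ge h/2-8u\ge h/4$.

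The remaining steps decouple into two scalar iterations. Each preserves the ratio of its two variables, and the convergence theorem of [12] shows that their product tends to $1$. Hence $\hat Y^2$ has the eigenvalue $\lambda a/\hat a$ on $(1,1)^T$, and

$$
\|\hat Y^2-A\|\ge\lambda\frac{|a-\hat a|}{\hat a}\ge\frac{\lambda u}{24\alpha}.
$$

Finally, $\|A\|=\lambda$ and $\kappa(A)\le\alpha^{-2}$. ∎

**Proof of Theorem 2.2.** The proof uses six lemmas. The first four describe exact arithmetic on perturbed data, and the last two bound the error committed in one step.

Fix $A$ as in the theorem, and put

$$
\beta=\|A^{-1}\|\ge1,\qquad d=\frac1{8\Lambda\beta}.
$$

For $W=\phi(A)$ with $\phi\in\mathcal B$, we measure a perturbation $E$ of $W$ in the norm

$$
\|E\|_{[W]}=\max\{\|AW^{-1}E\|,\ \|EAW^{-1}\|\}.
$$

Then $\|W^{-1}E\|$ and $\|EW^{-1}\|$ are at most $\beta\|E\|_{[W]}$. Also $\|wE\|_{[wW]}=\|E\|_{[W]}$ for $w>0$.

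A perturbation of a pair $(P,Q)$ is measured by the larger of the $[P]$-norm of its first component and the $[Q]$-norm of its second. With $\mathbf x_i=(X_i,Y_i)$, the theorem asserts that $\hat{\mathbf x}_k$ is within $\eta$ of $\mathbf x_k$.

**Lemma 3.1.** *If $\phi\in\mathcal B$, then $\|\phi(A)\|\le\Lambda\phi(1)$. If moreover $\phi=\sum_j\psi_j$ with $\psi_j\in\mathcal B$, and $|\epsilon_j|\le1$, then*

$$
\Big\|\sum_j\epsilon_j\psi_j(A)\phi(A)^{-1}\Big\|\le\Lambda .
$$

*Proof.* Complex numbers $\zeta_j$ whose arguments lie in an interval of length $\theta$ satisfy $\sum|\zeta_j|\le\sec(\theta/2)|\sum\zeta_j|$, as one sees by projecting onto the bisector. For $z\in\Sigma(\alpha,\theta)$, this applies to the numbers $\psi_j(z)$ and gives the second claim. It also gives $|z+t|\ge(|z|+t)\cos(\theta/2)$ for $t>0$. By (11),

$$
|\phi(z)|\le\sec(\theta/2)\,\phi(|z|)\le\sec(\theta/2)\,\phi(1),
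$$

which gives the first claim. ∎

**Lemma 3.2.** *Let $W_j=\psi_j(A)$ with $\psi_j\in\mathcal B$, and let $W=\sum_jW_j$. For any matrices $E_j$, however many,*

$$
\Big\|\sum_jE_j\Big\|_{[W]}\le n\Lambda\max_j\|E_j\|_{[W_j]}.
$$

*Proof.* Put $N_j=W_jW^{-1}$ and $B_j=AW_j^{-1}E_j$. For a unit vector $v$,

$$
AW^{-1}\sum_jE_jv=\sum_jN_jB_jv=\sum_{s=1}^n\Big(\sum_j(e_s^*B_jv)N_j\Big)e_s .
$$

By Lemma 3.1, each of the $n$ terms has norm at most $\Lambda\max_j\|B_j\|$. The product on the other side is bounded in the same way, using row vectors. ∎

**Lemma 3.3.** *Let $P=\phi(A)$ with $\phi\in\mathcal B$. Put $Q=AP^{-1}$, $S=P+Q$, and $F=P:Q=AS^{-1}$. Let $(\tilde P,\tilde Q)$ be within $d$ of $(P,Q)$, and put $\tilde S=\tilde P+\tilde Q$.*

*(a) The matrices $\tilde P,\tilde Q,\tilde S$ are invertible, with $\|\tilde P\|\le\frac98\|P\|$, $\|\tilde Q\|\le\frac98\|Q\|$, and $\|\tilde S^{-1}\|\le\frac43\|S^{-1}\|$. Each of $\tilde S^{-1}\tilde P$, $\tilde S^{-1}\tilde Q$, $\tilde P\tilde S^{-1}$, $\tilde Q\tilde S^{-1}$ has norm at most $\frac32\Lambda$.*

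*(b) $\|\tilde P:\tilde Q-F\|_{[F]}\le3\Lambda d$.*

*(c) On the ball of radius $d/2$ about $(P,Q)$, the parallel sum is Lipschitz into the $[F]$-norm with constant $6\Lambda$.*

*Proof.* Write $\Delta_P=\tilde P-P$ and $\Delta_Q=\tilde Q-Q$. The matrices $P^{-1}\Delta_P$ and $Q^{-1}\Delta_Q$ have norm at most $\beta d=1/(8\Lambda)$. By Lemma 3.1, $\|S^{-1}P\|$ and $\|S^{-1}Q\|$ are at most $\Lambda$. Hence $\|S^{-1}\tilde S-I\|\le1/4$, and

$$
\|\tilde S^{-1}\tilde P\|\le\|\tilde S^{-1}S\|\,\|S^{-1}P\|\,\|P^{-1}\tilde P\|\le\tfrac43\cdot\Lambda\cdot\tfrac98=\tfrac32\Lambda.
$$

The other bounds in (a) follow in the same way, with the order of the factors reversed where needed.

For (b), let $\tilde F=\tilde P:\tilde Q$. Then

$$
\tilde F-F=F(F^{-1}-\tilde F^{-1})\tilde F=F\big(P^{-1}\Delta_P\tilde P^{-1}+Q^{-1}\Delta_Q\tilde Q^{-1}\big)\tilde F .
$$

Since $SF=A=PQ=QP$, we obtain the exact identity

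$$
S(\tilde F-F)=(Q\Delta_P)\,\tilde S^{-1}\tilde Q+(P\Delta_Q)\,\tilde S^{-1}\tilde P .
$$

Likewise,

$$
(\tilde F-F)S=\tilde Q\tilde S^{-1}(\Delta_PQ)+\tilde P\tilde S^{-1}(\Delta_QP).
$$

On the right-hand sides, the factors in parentheses have norm at most $d$, so (a) gives (b).

Finally, $\tilde F-F$ is a holomorphic function of $(\tilde P,\tilde Q)$ on the ball of radius $d$. By (b) and Cauchy's estimate, its derivative has norm at most $3\Lambda d/(d/2)=6\Lambda$ on the ball of radius $d/2$. That ball is convex, so (c) follows. ∎

For $i\le j$, let $\Phi_{ij}$ be the map that applies steps $i,\dots,j-1$ of (6) exactly to a pair of matrices, which need not commute.

**Lemma 3.4.** *The map $\Phi_{ij}$ is defined on the ball of radius $d/2$ about $\mathbf x_i$. It is Lipschitz there with constant $6n\Lambda^2$, from the norm at $\mathbf x_i$ to the norm at $\mathbf x_j$.*

*Proof.* Let $(\tilde X,\tilde Y)$ lie in the ball. By Lemma 3.3(a), the matrices $\tilde X$, $\tilde Y$, and $\tau\tilde X+\tau^{-1}\tilde Y$ are invertible for every $\tau>0$. Hence $M=\tilde X^{-1}\tilde Y$ has no eigenvalue in $(-\infty,0]$.

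Since $(\tilde XP):(\tilde XQ)=\tilde X(P:Q)$, the iteration started from $(\tilde X,\tilde Y)$ is $\tilde X$ times the iteration started from $(I,M)$. The latter inverts only matrices $\phi(M)$ with $\phi\in\mathcal B$, so it is well defined. Thus

$$
\Phi_{ij}(\tilde X,\tilde Y)=\big(\tilde Xg(M),\ \tilde XMg(M)^{-1}\big),
$$

where $g\in\mathcal B$ depends only on $r_i,\dots,r_{j-1}$.

Now expand $g$ and $z/g$ as in (11). Each component of $\Phi_{ij}(\tilde X,\tilde Y)$ becomes a fixed nonnegative combination of $\tilde X$, $\tilde Y$, and parallel sums $(\tau\tilde X):(\tau^{-1}\tilde Y)$. Apply Lemma 3.3(c) to the parallel sums and Lemma 3.2 to the combination. ∎

The Lipschitz constant does not grow with $j-i$, because many steps of (6) together have the same form as a single step.

We turn to floating point arithmetic. In the next two lemmas we assume that

$$
\beta\Lambda^4n^3(\chi+p)u\ \text{ is below a sufficiently small absolute constant.} \tag{12}
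$$

This follows from (8) once $C$ is large. The implied constants below do not depend on $C$. Put $\epsilon=n^3\chi u$.

**Lemma 3.5.** *Let $\hat P,\hat Q$ be the scaled matrices computed in step 1, let $\hat S$ be their exact sum, and let $\hat R$ be the one selected in step 2. If $\kappa(\Omega)\le\chi$, then the computed $T$ satisfies*

$$
VT=(\hat S+E_{11})\Omega,\qquad\|E_{11}\|\lesssim\epsilon\|\hat S\|,
$$

*for some unitary $V$. If in addition $T$ is invertible and (7) holds, then the computed result is*

$$
\hat F=\hat R+E_{22}-(\hat R+E_{21})B,\qquad B=(\hat S+E_{11})^{-1}(\hat R+E_{12}),
$$

*where*

$$
\|E_{12}\|,\ \|E_{21}\|\lesssim\epsilon\|\hat R\|,\qquad\|E_{22}\|\lesssim\epsilon\|\hat R\|(1+\|B\|).
$$

*Proof.* Here $T,G,H$ denote computed matrices. The errors made in forming the sum, storing $\Omega$, multiplying, and factoring give $\|VT-\hat S\Omega\|\lesssim n^3u\|\hat S\|\|\Omega\|$. Multiplication by $\Omega^{-1}$ proves the first claim. With the same $V$, we have $VG=\hat R+E_{12}$, where $E_{12}$ is as stated.

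Define $E_{21}$ by $HT=(\hat R+E_{21})\Omega$. Since $D$ is diagonal, $|H||T|=|HD||U|$, and so

$$
|E_{21}\Omega|\lesssim nu\big(|\hat R||\Omega|+|HD||U|\big),\qquad HD=(\hat R+E_{21})\Omega U^{-1}.
$$

Therefore $\|E_{21}\|\lesssim\epsilon(\|\hat R\|+\|E_{21}\|)$. By (12), the last term can be absorbed into the left side.

Next, $B=\Omega T^{-1}G$. It follows that $HG=(\hat R+E_{21})B$ and $D^{-1}G=U\Omega^{-1}B$. The error $E_{22}$ in forming $\hat R-HG$ satisfies

$$
|E_{22}|\lesssim nu\big(|\hat R|+|HD||D^{-1}G|\big).
$$

The formulas for $HD$ and $D^{-1}G$ give $\|HD\|\,\|D^{-1}G\|\lesssim\chi\|\hat R\|\|B\|$, which completes the proof. ∎

**Lemma 3.6.** *Suppose that $\hat{\mathbf x}_i$ is within $d/4$ of $\mathbf x_i$ and that the factorizations in step $i$ satisfy (7). Then the step does not break down. In the norm at $\mathbf x_{i+1}$, the distance from $\hat{\mathbf x}_{i+1}$ to $\Phi_{i,i+1}(\hat{\mathbf x}_i)$ is at most*

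$$
\eta_0=C'n^4\Lambda^4(\chi+p)u,
$$

*where $C'$ is an absolute constant.*

*Proof.* Fix $\tau=\tau_j$. Let $P=\tau X_i$ and $Q=\tau^{-1}Y_i$, and let $S,F,R$ be the corresponding exact matrices. Put

$$
\mu=\max\{\tau f_i(1),\ (\tau f_i(1))^{-1}\}\ge1 .
$$

Lemma 3.1, the rule for choosing $R$, and the identity $S^{-1}=A^{-1}F$ give

$$
\|P\|\|Q\|\le\Lambda^2,\qquad \|P\|+\|Q\|\le2\Lambda\mu,\qquad \|R\|,\|F\|\le\frac\Lambda\mu,\qquad\|S^{-1}\|\le\frac{\beta\Lambda}\mu. \tag{13}
$$

The number $\mu$ may be very large, and we must show that it cancels.

*Scaling.* We have $\|\hat P-\tau\hat X_i\|\lesssim\sqrt n\,u\|P\|$. By (13), the $[P]$-norm of this error is $\lesssim\sqrt n\Lambda^2u$. The same holds for $\hat Q$. By (12), the pair $(\hat P,\hat Q)$ is within $d/2$ of $(P,Q)$. Put $\tilde F=\hat P:\hat Q$. Lemma 3.3(c) gives

$$
\|\tilde F-(\tau\hat X_i):(\tau^{-1}\hat Y_i)\|_{[F]}\lesssim\sqrt n\,\Lambda^3u. \tag{14}
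$$

*The Schur complement.* By Lemma 3.3(a), (13), and the first part of Lemma 3.5,

$$
\|\hat S^{-1}\|\le\frac{4\beta\Lambda}{3\mu},\qquad\|E_{11}\|\lesssim\epsilon\Lambda\mu .
$$

Hence (12) implies

$$
\|\hat S^{-1}\|\,\|E_{11}\|\le1/2. \tag{15}
$$

So far we have used only $\kappa(\Omega)\le\chi$, and not the bound on $\kappa(U)$.

By (15), $T$ is invertible, so the second part of Lemma 3.5 applies. It gives $\|E_{12}\|,\|E_{21}\|\lesssim\epsilon\Lambda/\mu$, and (15) holds for these two matrices as well. By Lemma 3.3(a), both $B$ and

$$
B'=(\hat R+E_{21})(\hat S+E_{11})^{-1}
$$

have norm at most $2(\frac32\Lambda+\frac12)\le4\Lambda$. Consequently $\|E_{22}\|\lesssim\epsilon\Lambda^2/\mu$.

Since $\tilde F=\hat R-\hat R\hat S^{-1}\hat R$, the error has the two exact expressions

$$
\begin{aligned}
\hat F-\tilde F&=E_{22}-E_{21}B-\hat R\hat S^{-1}(E_{12}-E_{11}B)\\
&=E_{22}-B'E_{12}-(E_{21}-B'E_{11})\hat S^{-1}\hat R .
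\end{aligned} \tag{16}
$$

With $\Delta_P=\hat P-P$ and $\Delta_Q=\hat Q-Q$, direct expansion shows that

$$
S\hat R\hat S^{-1}=R\pm(Q\Delta_P-P\Delta_Q)\hat S^{-1},\qquad
\hat S^{-1}\hat RS=R\pm\hat S^{-1}(\Delta_PQ-\Delta_QP).
$$

The sign is $+$ if $R=P$ and $-$ if $R=Q$. Both matrices have norm at most

$$
\frac\Lambda\mu+2d\,\frac{4\beta\Lambda}{3\mu}\le\frac{4\Lambda}{3\mu}.
$$

Multiply the first line of (16) by $S$ on the left, and the second by $S$ on the right. We obtain

$$
\|\hat F-\tilde F\|_{[F]}\lesssim\Lambda\mu\cdot\frac{\epsilon\Lambda^2}\mu+\frac\Lambda\mu\cdot\epsilon\Lambda^2\mu\lesssim\epsilon\Lambda^3. \tag{17}
$$

*Summation.* Put $\hat F_0=\hat X_i$ and $\hat F_p=\hat Y_i$. By Lemma 3.3(b), (17), and (12), we have $\beta\|\hat F_j-F_j\|_{[F_j]}\le1$ for all $j$. Thus $\|\hat F_j\|\le2\|F_j\|$.

Each computed sum in (6) equals $\sum w_j(\hat F_j+E_j)$ with $|E_j|\lesssim pu|\hat F_j|$. Lemma 3.1, applied to a function $\phi$ and to $z/\phi$, gives $\|F_j\|\|AF_j^{-1}\|\le\Lambda^2$. Hence $\|E_j\|_{[F_j]}\lesssim p\sqrt n\Lambda^2u$. Add this to (14) and (17), and apply Lemma 3.2. ∎

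We can now finish the proof of Theorem 2.2. Choose $C\ge6C'$ large enough that (8) implies (12). Note that (8) says $\eta\le d/4$. Put $\tilde{\mathbf x}_i=\Phi_{i-1,i}(\hat{\mathbf x}_{i-1})$.

We claim, for $1\le j\le k$, that $\hat{\mathbf x}_j$ and $\tilde{\mathbf x}_j$ are within $\eta_0$ of each other, and that both are within $6n\Lambda^2j\eta_0\le\eta$ of $\mathbf x_j$. Suppose this holds for all smaller indices. Since $\hat{\mathbf x}_0=\mathbf x_0$ and $\Phi_{ij}(\tilde{\mathbf x}_i)=\Phi_{i-1,j}(\hat{\mathbf x}_{i-1})$, we have

$$
\tilde{\mathbf x}_j-\mathbf x_j=\sum_{i=1}^{j-1}\big(\Phi_{ij}(\hat{\mathbf x}_i)-\Phi_{ij}(\tilde{\mathbf x}_i)\big).
$$

By Lemma 3.4, this has norm at most $6n\Lambda^2(j-1)\eta_0$. By Lemma 3.6, $\hat{\mathbf x}_j$ exists and is within $\eta_0$ of $\tilde{\mathbf x}_j$. The claim follows by induction, and the case $j=k$ is the theorem. ∎

**Proof of Corollary 2.3.** We first bound the truncation error. Let $s(z)=\sqrt z/f_k(z)$. Since $f_k\in\mathcal B$, we have $|\arg s(z)|\le|\arg z|/2$. Thus $b=(1-s)/(1+s)$ is analytic with $|b|<1$ on $\mathbb C\setminus(-\infty,0]$. By (10), $|b|\le4\rho^{-p^k}$ on $[\alpha^2,1]$.

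Let $\omega$ be the harmonic measure of $[1,2]$ in $\mathbb C\setminus((-\infty,0]\cup[1,2])$, extended by $1$ on $[1,2]$. It is positive and continuous on the unit circle away from $-1$. By Hopf's lemma, its normal derivatives at $-1$ are nonzero. Hence $\omega(e^{i\vartheta})\ge c\cos(\vartheta/2)$ for $|\vartheta|<\pi$, with an absolute constant $c>0$.

If $z\in\Sigma(\alpha,\theta)$, then $[\alpha^2,1]$ contains $[|z|,2|z|]$ or $[|z|/2,|z|]$. These intervals are the images of $[1,2]$ under $\zeta\mapsto|z|\zeta$ and $\zeta\mapsto|z|/\zeta$, and both maps preserve the slit plane. The two-constants theorem therefore gives

$$
|b(z)|\le4\rho^{-cp^k\cos(\theta/2)} .
$$

Since $s^2-1=-4b/(1+b)^2$, condition (9) with a suitable $C_0$ ensures that $|s-1|\le|s^2-1|\le u/L$ on $\Sigma(\alpha,\theta)$. With $M=s(A)^2=X_k^{-1}Y_k$, it follows that

$$
\|s(A)-I\|,\quad\|M-I\|,\quad\|Y_k-A^{1/2}\|,\quad\|Y_k^2-A\|\quad\text{are all at most }u.
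$$

Now let $\Delta=\hat Y_k-Y_k$. Since $X_k^{-2}=MA^{-1}$,

$$
\hat Y_k^2-Y_k^2=M(X_k\Delta)+(\Delta X_k)M+(\Delta X_k)MA^{-1}(X_k\Delta).
$$

By Theorem 2.2, together with $\beta\eta\le1/32$ and $u\le\eta/3$,

$$
\|\hat Y_k^2-A\|\le u+(1+u)(2\eta+\beta\eta^2)\le3\eta .
$$

Also $\|\Delta\|\le\|X_k^{-1}\|\eta\le(1+u)\|A^{-1/2}\|\eta$. Since $\|A^{-1/2}\|\ge1$, the forward bound follows.

It remains to show that the root is principal. Write $\hat Y_k=A^{1/2}(I+\Xi)$. Then $I+\Xi=s(A)(I+Y_k^{-1}\Delta)$, so $\|\Xi\|\le3\beta\eta<1/\Lambda$. For real $t$, we have $|\sqrt z/(\sqrt z-it)|\le\sec(\theta/2)$ on $\Sigma(\alpha,\theta)$, and hence $\|(A^{1/2}-itI)^{-1}A^{1/2}\|\le\Lambda$. It follows that $A^{1/2}(I+x\Xi)$ has no eigenvalue on the imaginary axis for $0\le x\le1$. By continuity, all eigenvalues of $\hat Y_k$ lie in the open right half-plane. ∎

**Proof of Proposition 2.4.** Let $\theta=\pi-1/(2K)$ and $\Sigma=\Sigma(\alpha,\theta)$. If $|\arg z|\ge\theta$, then $\big|z+|z|\big|\le|z|/(2K)$. A Neumann series about $-|z|$ then gives $\|z(zI-A)^{-1}\|\le2K$. The assumptions on $\|A\|$ and $\|A^{-1}\|$ give the same bound for $|z|\ge1$ and for $|z|\le\alpha^2$. In particular, the spectrum lies in the interior of $\Sigma$.

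Fix unit vectors $v,w$, and put $\psi(z)=z\,v^*(zI-A)^{-1}w$. On a ray with $|\arg z|\ge\theta$, the real and imaginary parts of $\psi$ are real rational functions of $|z|$ of degree at most $2n$. Their values lie in $[-2K,2K]$. Each is constant or takes every value at most $2n$ times. Thus $\psi$ has total variation at most $16nK$ on the ray.

Let $f$ be analytic near $\Sigma$, with $|f|\le1$ on $\Sigma$. Then

$$
2\pi i\,v^*f(A)w=\oint_{\partial\Sigma}f(z)\psi(z)\,\frac{dz}z .
$$

The two circular arcs contribute at most $8\pi K$ in modulus. On the two radial sides, replace $\psi(te^{\pm i\theta})$ by $\psi(-t)$. Each replacement changes the integral by at most

$$
\int_\theta^\pi\!\!\int_{\alpha^2}^1|\psi'(te^{\pm i\vartheta})|\,dt\,d\vartheta\le(\pi-\theta)\,16nK=8n .
$$

What remains is

$$
-\int_{\alpha^2}^1\psi(-t)J'(t)\,dt,\qquad J(t)=i\int_{-\theta}^\theta f(te^{i\vartheta})\,d\vartheta,
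$$

because $tJ'(t)=f(te^{i\theta})-f(te^{-i\theta})$. Since $|J|\le2\pi$, integration by parts bounds this by $2\pi(4K+16nK)$. Altogether,

$$
|v^*f(A)w|\le8K+8n/\pi+16nK\le27nK. \qquad ∎
$$

**Proof of Proposition 2.5.** Put $\delta'=\delta/(kp)$. Consider one factorization, condition on all earlier steps, and suppose that those steps satisfied (7). There are fewer than $kp$ factorizations, so it suffices to show that this one violates (7) with probability at most $\delta'$.

By the proof of Theorem 2.2, $\hat S$ is invertible, and (15) holds whenever $\kappa(\Omega)\le\chi$. The matrix $\Omega$ is independent of $\hat S$.

We have $\Pr(\sigma_{\min}(\Omega)^2\le x)=1-e^{-nx}\le nx$ by [10], and $\mathbb E\|\Omega\|^2\le n^2$. Hence

$$
\kappa(\Omega)\le4n^{3/2}/\delta'\le\chi
$$

outside an event of probability $\delta'/2$. Put $N=\Omega^*\hat S^*\hat S\Omega$ and $\tilde N=T^*T$. Outside that event, (15) gives

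$$
\tfrac14N\preceq\tilde N\preceq\tfrac94N. \tag{18}
$$

Associate $2n$ positive definite matrices $\Gamma$ with $N$, each with a coordinate vector $e$:

- the inverse of the leading $j\times j$ block, with $e$ the last coordinate vector;
- the Schur complement of the leading $(j-1)\times(j-1)$ block, with $e$ the first coordinate vector.

Here $1\le j\le n$. Define $\tilde\Gamma$ from $\tilde N$ in the same way. Since $\tilde N=U^*D^*DU$, the vector $\tilde\Gamma e/(e^*\tilde\Gamma e)$, padded with zeros, is column $j$ of $U^{-1}$ in the first case and column $j$ of $U^*$ in the second.

Inversion reverses the positive semidefinite order, and taking Schur complements preserves it. So (18) gives

$$
\frac{\|\tilde\Gamma e\|}{e^*\tilde\Gamma e}\le\Big(\frac{\|\tilde\Gamma\|}{e^*\tilde\Gamma e}\Big)^{1/2}\le3\Big(\frac{\|\Gamma\|}{e^*\Gamma e}\Big)^{1/2}\le\frac3{|v^*e|},
$$

where $v$ is a unit vector drawn uniformly from the top eigenspace of $\Gamma$.

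The law of $N$ is invariant under unitary similarity, and hence so is the law of each $\Gamma$. Thus $v$ is uniform on the unit sphere of $\mathbb C^q$ for some $q\le n$, and $\Pr(|v^*e|^2<t)\le nt$. Take $t=\delta'/(4n^2)$. Outside a further event of probability $\delta'/2$, all $2n$ columns have norm at most $3/\sqrt t$. Then $\kappa(U)\le9n/t=36n^3/\delta'$, and

$$
\kappa(\Omega)\kappa(U)\le144\,n^{9/2}/\delta'^2\le\chi. \qquad ∎
$$

**Proof of Theorem 2.6.** The computed shifted matrix is $A_\sigma=A+\sigma I+E$, where $E$ is diagonal and $\|E\|\le u$. For $C_2$ large, $uK/\sigma\le1/4$. A Neumann series then gives

$$
\|(A_\sigma+tI)^{-1}\|\le\frac{2K}{\sigma+t}\qquad(t\ge0).
$$

Thus $\mathcal K(A_\sigma)\le2K$ and $\|A_\sigma^{-1}\|\le2K/\sigma\le1/(2u)$. Also $\|A_\sigma\|\le1/2$.

Proposition 2.4 applies to $A_\sigma$ with $\alpha^2=u$, $L=54nK$, and $\theta=\pi-1/(4K)$. Here $\sec(\theta/2)\le9K$, so $\Lambda\lesssim nK^2$ and

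$$
\Lambda\|A_\sigma^{-1}\|\eta\lesssim\frac{k\,n^{12}K^{15}(\chi+p)u}\sigma=\frac1{C_2}.
$$

Hence (8) holds for $C_2$ large. Since $\sigma\le1/8$, we then also have $2L\le1/u$, so (9) holds with $C_1=9C_0$. Corollary 2.3 shows that $\hat Y_k$ is a principal square root and that

$$
\|\hat Y_k^2-A\|\le3\eta+\sigma+u\le2\sigma .
$$

Proposition 2.5 gives the probabilistic statement.

If $A+A^*\succeq0$, then $\mathcal K(A)=1$. The numerical range of $A_\sigma$ lies in $\{\operatorname{Re}z\ge u,\ |z|\le1/2\}$, which is contained in $\Sigma(\sqrt u,\pi/2)$. The numerical range is a $(1+\sqrt2)$-spectral set [7]. We may therefore repeat the argument with $\Lambda=2+\sqrt2$, which replaces $n^{12}$ by $n^5$. ∎

## 4. Practical Considerations

### 4.1. Implementation

The coefficients $c_j$ are given by the elliptic function formulas in [12]. The form (1) uses only those of odd index as shifts, whereas (6) uses all of them.

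The choice of $R$ needs no norm estimates. For the Zolotarev iteration, $f_k(1)=1$ if $\ell=m$ or $k=0$, and $f_k(1)=1/\alpha_k$ otherwise. With $\alpha=\sqrt u$, as in Theorem 2.6, all coefficients and all choices of $R$ can be tabulated once for a given precision.

Randomization serves to make $\chi$ provably polynomial in $n$. Column pivoting is the simpler choice in practice. When it achieves $|t_{ij}|\le|t_{ii}|$, as it is designed to do, one has $\kappa(U)\le n2^{n-1}$. This worst case is analogous to the growth factor of Gaussian elimination. The actual value can be estimated in $O(n^2)$ operations.

### 4.2. Floating Point Operations

With column pivoting, one parallel sum costs about $\frac{19}3n^3$ flops:

| Operation | Flops |
|---|---|
| QR factorization | $\frac43n^3$ |
| Computing $G$ | $2n^3$ |
| Computing $H$ | $n^3$ |
| Forming $HG$ | $2n^3$ |

The $m+\ell$ parallel sums in a step are independent, and so are the computations of $G$ and $H$. In the parallel accounting of [12], a step therefore costs $\frac{16}3n^3$ flops, against $\frac{14}3n^3$ for (1).

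## 5. Examples

The examples in this section are analytical. We report no numerical experiments.

**Matrices covered by the bounds.** For a normal matrix with spectrum in $\Sigma(\alpha,\theta)$, one has $\Lambda=\sec(\theta/2)$. In particular, $\Lambda=1$ in the positive definite case. There (10) shows that two steps of type $(6,6)$ with $\alpha=10^{-8}$ bring $\|Y_k^2-A\|$ below $2^{-53}$.

If $A$ is diagonally dominant by rows or by columns and has a nonnegative diagonal, then $t(A+tI)^{-1}$ is a contraction in the $\infty$-norm or the $1$-norm. Hence $\mathcal K(A)\le\sqrt n$. Theorem 2.6 thus applies, with constants polynomial in $n$, to the Laplacian of any directed graph with nonnegative weights.

**The choice among the formulas (5).** Storing $(X_k,Y_k)$ is not enough by itself. Take $A=\operatorname{diag}(1,\alpha^2)$ and the iteration of type $(1,0)$. In the first step,

$$
P=\alpha^{1/2}I,\qquad Q=\alpha^{-1/2}A,\qquad X_1=S/2,\qquad Y_1=2(P:Q).
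$$

Suppose the only error in the whole computation is that $S$ is replaced by $S+u\|S\|e_2e_1^T$ inside this parallel sum.

If the formula $PS^{-1}Q$ is used, the $(2,1)$ entry of $Y_1$ changes by $-2u\alpha^{-1/2}/(1+\alpha)$. The iteration then converges to $\hat Y=X_1(X_1^{-1}\hat Y_1)^{1/2}$. This matrix is lower triangular with diagonal $(1,\alpha)$, and it solves $\hat YX_1^{-1}\hat Y=\hat Y_1$. Its $(2,1)$ entry is therefore $-u/(2\alpha)$, and

$$
\|\hat Y^2-A\|=\tfrac12(1+\alpha)\,u\,\kappa(A)^{1/2}.
$$

Our rule selects the formula $P-PS^{-1}P$ instead. The change in $Y_1$ is then smaller by the factor $\alpha$, and the residual is $\frac12(1+\alpha)u$.

## 6. Conclusion

The Zolotarev iterations of every order can be arranged so that their backward error does not depend on the condition number, for matrices with a bounded resolvent constant $\mathcal K(A)$. The arrangement stores two factors of $A$ and evaluates each parallel sum as a correction to the summand with the smaller norm bound. It leaves the exact iterates unchanged.

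The powers of $n$ and $K$ in our bounds are worst-case and have not been optimized, so the bounds should not be read as predictions of double precision errors. The Schur method needs no resolvent condition, and we do not claim to match it when $\mathcal K(A)$ is large. The true dependence of the backward error on $\mathcal K(A)$ remains to be determined.
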